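# A Short Convergence Proof for Sample Average Approximations of Stochastic Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theory of Zhao, Zhang, Yang and Lin for the expected residual minimization formulation of stochastic vector variational inequalities. As in their work, the mappings are continuously differentiable and, together with their Jacobians, have a square-integrable bound. We show that, almost surely, accumulation points of sample optimal solutions are optimal. For smooth convex constraints, accumulation points of sample KKT points are almost surely KKT points wherever the cone-continuity property holds. If the sample solutions stay in a compact set and the residual has an exponential moment at one optimal solution, the probability of missing the optimal value by a given tolerance decays exponentially. All three results follow from one elementary covering lemma. Convergence of the sample objective functions or of their gradients is never needed.

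**Keywords** Stochastic vector variational inequalities · Expected residual minimization · Sample average approximation · Wald's consistency argument

**Mathematics Subject Classification** 90C33, 90C15

## 1 Introduction

Vector variational inequalities (VVI) go back to Giannessi [1], and their scalarization was studied by Lee et al. [2]. When the data are random, one point will rarely solve the problem in every scenario. Chen and Fukushima [3] met this difficulty for complementarity problems by expected residual minimization (ERM). Luo and Lin [4] applied ERM to variational inequalities, using the regularized gap function of [5]. Zhao, Zhang, Yang and Lin [6] extended it to stochastic VVI (SVVI), and a variant based on the D-gap function appears in [7].

The main result of [6] is a convergence theory for the sample average approximation (SAA) of the ERM problem. It has three parts: convergence of optimal solutions, an exponential rate, and convergence of stationary points [6, Theorems 4.1–4.3]. The first is proved there by Lipschitz estimates, and the second by the uniform exponential bound of Shapiro and Xu [8]. The third uses uniform convergence of gradients and approximate KKT conditions. The usual general method likewise proves that the sample functions converge and then passes to their solutions; see [9] and, for a recent example, [10]. Milz [11], whose treatment of stationary points is the closest to ours, needs only one-sided convergence of directional derivatives. He obtains it from the epigraphical law of large numbers of Artstein and Wets [12].

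In this paper, we argue directly with the inequalities that define the solutions. If a point $u$ is not optimal, or not stationary, a single competitor $w$ witnesses this. A sample solution near $u$ must withstand the same competitor, and this forces one random walk with positive drift to be nonpositive. The scalar strong law of large numbers shows that this happens only finitely often, and Markov's inequality gives the exponential rate.

The device of taking an infimum over a small ball is due to Wald [13], and the exponential estimate is Chernoff's [14]. Their use for minimizers is classical, and the same device underlies the standard proofs of uniform laws. Our contribution is to apply them to the defining inequalities themselves. One lemma then replaces the three separate arguments of [6], as well as the uniform limit theorems cited there. We also drop the strong monotonicity and the restriction on the regularization parameter in [6, Theorem 4.1], and we reduce the exponential moment conditions of [6, Theorem 4.2] to a condition at one point. No result of [6] is used. Our theorems carry the numbers of their counterparts there.

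## 2 Scalar Formulation and Gap Function for VVI

Throughout, $K\subset\mathbb R^n$ is nonempty, closed and convex, and $\|\cdot\|$ is the Euclidean norm. For a symmetric positive-definite matrix $A$, we write $\|x\|_A:=\sqrt{x^TAx}$. We set
$$\Lambda:=\Big\{\lambda\in\mathbb R^m_+:\sum_{j=1}^m\lambda_j=1\Big\},\qquad Z:=K\times\Lambda,$$
and denote points of $Z$ by $z=(x,\lambda)$.

Given $F_1,\dots,F_m:\mathbb R^n\to\mathbb R^n$, a point $x\in K$ solves the VVI if
$$\big((y-x)^TF_1(x),\dots,(y-x)^TF_m(x)\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K.\tag{1}$$
The following known equivalence explains why the weights become decision variables. We recall its standard proof by separation (cf. [2]).

**Theorem 2.1** *A point $x\in K$ satisfies (1) if and only if there is $\lambda\in\Lambda$ such that*
$$(y-x)^T\sum_{j=1}^m\lambda_jF_j(x)\ge0,\quad\forall y\in K.\tag{2}$$

*Proof.* Clearly (2) implies (1). Conversely, the vectors in (1) form a convex set $Q$ that contains $0$ and misses $-\operatorname{int}\mathbb R^m_+$. Hence some $\lambda\ne0$ satisfies $\lambda^Ts\ge\lambda^Ts'$ for all $s\in Q$ and $s'\in-\operatorname{int}\mathbb R^m_+$. Taking $s=0$ gives $\lambda\ge0$. Letting $s'\to0$ and normalizing $\lambda$ gives (2). □

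Fix $\alpha>0$ and a symmetric positive-definite matrix $G$. For $x,f\in\mathbb R^n$, let
$$\gamma(x,f):=\max_{y\in K}\Big\{(x-y)^Tf-\frac\alpha2\|x-y\|_G^2\Big\}.$$
Then $\gamma(x,\sum_j\lambda_jF_j(x))$ is the regularized gap function [5] of (2).

**Lemma 2.1** *The function $\gamma$ is continuously differentiable, and there is a constant $L$ such that*
$$0\le\gamma(x,f)\le L\|f\|^2,\qquad\|\nabla\gamma(x,f)\|\le L\|f\|,\qquad\forall x\in K,\ f\in\mathbb R^n.$$

*Proof.* Put $A:=\alpha G$ and $\psi(u):=\frac12\min_{y\in K}\|u-y\|_A^2$. Completing the square gives
$$\gamma(x,f)=\tfrac12f^TA^{-1}f-\psi(x-A^{-1}f).$$
This proves the upper bound on $\gamma$, and the choice $y=x$ proves the lower bound. By Moreau's standard formula [15], $\nabla\psi(u)=A(u-\operatorname{Proj}(u))$, where $\operatorname{Proj}$ is the projection onto $K$ in the norm $\|\cdot\|_A$. Since projections are nonexpansive, $\nabla\psi$ is Lipschitz continuous, and it vanishes on $K$. Hence $\nabla\gamma$ is Lipschitz continuous and vanishes on $K\times\{0\}$, which gives the last bound. □

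## 3 The ERM Formulation for SVVI

Now let $F_j(x,\xi)$ depend measurably on a random vector $\xi$ with values in $\Xi\subset\mathbb R^r$. The SVVI asks that (1) hold for almost every $\xi$. Define
$$\Phi(z,\xi):=\sum_{j=1}^m\lambda_jF_j(x,\xi),\qquad g(z,\xi):=\gamma(x,\Phi(z,\xi)).$$
The ERM formulation of [6] is
$$\min\ \theta(z):=\mathbb E[g(z,\xi)]\quad\text{s.t. }z\in Z.\tag{3}$$
We use the first two assumptions of [6]. The Lipschitz assumption (A3) of that paper is not needed.

**(A1)** For every $\xi\in\Xi$, each $F_j(\cdot,\xi)$ is continuously differentiable on $K$.

**(A2)** There is a function $\kappa$ with $\mathbb E[\kappa^2(\xi)]<\infty$ such that, for each $x\in K$ and almost every $\xi$,
$$\sum_{j=1}^m\|F_j(x,\xi)\|+\sum_{j=1}^m\|\nabla_xF_j(x,\xi)\|_F\le\kappa(\xi),$$
where $\|\cdot\|_F$ is the Frobenius norm.

By (A1) and the separability of $K$, one exceptional null set serves for all $x$. We remove it from $\Xi$. Gradients of $g$ are taken with respect to $z$.

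**Theorem 3.1** *Let (A1) and (A2) hold. Then $g(\cdot,\xi)$ is continuously differentiable on $Z$, and*
$$0\le g(z,\xi)\le L\kappa^2(\xi),\qquad\|\nabla g(z,\xi)\|\le L\kappa(\xi)(1+\kappa(\xi)),\qquad\forall z\in Z.\tag{4}$$
*The function $\theta$ is finite, continuous and differentiable relative to $Z$, with gradient $\nabla\theta(z)=\mathbb E[\nabla g(z,\xi)]$.*

*Proof.* By (A2), both $\Phi(z,\xi)$ and its Jacobian in $z$ have norm at most $\kappa(\xi)$. Lemma 2.1 and the chain rule give the assertions about $g$. The bounds in (4) are integrable, and $Z$ is convex, so the second bound also dominates the difference quotients of $g(\cdot,\xi)$ on $Z$. Dominated convergence gives the assertions about $\theta$. □

As in [6], the symbol $\nabla\theta$ always denotes $\mathbb E[\nabla g]$.

## 4 Convergence Analysis

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. The SAA problem is
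$$\min\ \theta_N(z):=\frac1N\sum_{i=1}^Ng(z,\xi_i)\quad\text{s.t. }z\in Z.\tag{5}$$
We write "w.p.1" for "with probability one". For an event not known to be measurable, $\operatorname{Prob}$ means outer probability.

**Definition 4.1** Let $T_1,T_2,\dots$ be subsets of $Z$ that may depend on the sample. A *test* for $\{T_N\}$ at $u\in Z$ is a fixed function $\varphi:Z\times\Xi\to\mathbb R$, continuous in $z$ and integrable in $\xi$, with the following properties:

- **(T1)** $\sum_{i=1}^N\varphi(z,\xi_i)\le0$ for every $N$ and every $z\in T_N$;
- **(T2)** $\mathbb E[\varphi(u,\xi)]>0$;
- **(T3)** there is an integrable $\eta\ge0$ such that $\varphi(z,\xi)\ge-\eta(\xi)$ for all $\xi\in\Xi$ and all $z\in Z$ with $\|z-u\|<1$.

**Lemma 4.1** *Suppose that $\{T_N\}$ has a test at every point of a fixed set $U\subset Z$.*

*(i) W.p.1, no sequence with $z^N\in T_N$ for all large $N$ has an accumulation point in $U$.*

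*(ii) Suppose also that $U$ is compact and that each of these tests satisfies $\mathbb E[e^{t\eta(\xi)}]<\infty$ for some $t>0$. Then there are $M,\beta>0$ such that*
$$\operatorname{Prob}\{T_N\cap U\neq\emptyset\}\le Me^{-\beta N},\quad\forall N\ge1.$$

*Proof.* Fix $u\in U$ and its test $\varphi$. For $0<\delta\le1$, put
$$B:=\{z\in Z:\|z-u\|<\delta\},\qquad Y(\xi):=\inf_{z\in B}\varphi(z,\xi).$$
The infimum may be taken over a countable dense subset of $B$, so $Y$ is measurable. It is integrable because $-\eta\le Y\le\varphi(u,\cdot)$. As $\delta\downarrow0$, it increases to $\varphi(u,\cdot)$. By (T2) and monotone convergence, we can fix $\delta$ so that $\mathbb E[Y(\xi)]>0$. By (T1),
$$T_N\cap B\ne\emptyset\quad\Longrightarrow\quad\sum_{i=1}^NY(\xi_i)\le0.\tag{6}$$

(i) By the strong law of large numbers, w.p.1 the sum in (6) is positive for all large $N$. Thus $B$ meets only finitely many $T_N$. Countably many of these relatively open balls cover $U$, and the claim follows.

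(ii) The function $(1-e^{-tY})/t$ is integrable for small $t>0$, and it increases to $Y$ as $t\downarrow0$. By monotone convergence, its mean is positive for some $t>0$. For this $t$, we have $\rho:=\mathbb E[e^{-tY(\xi)}]<1$. By (6), Markov's inequality and independence,
$$\operatorname{Prob}\{T_N\cap B\ne\emptyset\}\le\mathbb E\big[e^{-t\sum_{i=1}^NY(\xi_i)}\big]=\rho^N.$$
Cover $U$ by finitely many of the balls and add these bounds. □

### 4.1 Optimal Solutions and Their Exponential Rate

Let $S^*$ and $S_N^*$ be the optimal solution sets of (3) and (5). If $u,w\in Z$ and $\theta(w)<\theta(u)$, then
$$\varphi(z,\xi):=g(z,\xi)-g(w,\xi),\qquad\eta(\xi):=g(w,\xi),\tag{7}$$
is a test for $\{S_N^*\}$ at $u$. Indeed, (T1) is optimality in (5), (T2) is the inequality $\theta(w)<\theta(u)$, and (T3) holds because $g\ge0$.

**Theorem 4.1** *Let (A1) and (A2) hold, and let $z^N\in S_N^*$ for all large $N$. Then, w.p.1, every accumulation point of $\{z^N\}$ belongs to $S^*$.*

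*Proof.* Every $u\in U:=Z\setminus S^*$ has a competitor $w\in Z$ with $\theta(w)<\theta(u)$. Apply Lemma 4.1(i) with the tests (7). □

**Theorem 4.2** *Let (A1) and (A2) hold. Suppose that $z^*\in S^*$ satisfies $\mathbb E[e^{tg(z^*,\xi)}]<\infty$ for some $t>0$, and that the points $z^N\in S_N^*$ lie w.p.1 in a fixed compact set $D\subset Z$. Then, for each $\epsilon>0$, there are $M,\beta>0$ such that*
$$\operatorname{Prob}\{\theta(z^N)-\theta(z^*)\ge\epsilon\}\le Me^{-\beta N},\quad\forall N\ge1.$$

*Proof.* The set $U:=\{u\in D:\theta(u)\ge\theta(z^*)+\epsilon\}$ is compact, since $\theta$ is continuous. Apply Lemma 4.1(ii) with the test (7) for $w=z^*$. □

The moment hypothesis above follows from condition (ii) of [6, Theorem 4.2] at the single point $z^*$. Condition (iii) of that theorem is not used.

**Remark 4.1** Under the hypotheses of [6, Theorem 4.1], the solutions and accumulation points in question also exist. Suppose that $F_1(\cdot,\xi)$ is strongly monotone with modulus $\sigma>0$ for even one $\xi\in\Xi$. Then (A2) gives
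$$\sigma\|x-y\|_G^2\le(F_1(x,\xi)-F_1(y,\xi))^T(x-y)\le2\kappa(\xi)\|x-y\|,\quad\forall x,y\in K.$$
Hence $Z$ is compact, and $S^*$ and $S_N^*$ are nonempty. This also proves the boundedness of level sets in [6, Theorem 3.2], for every $\alpha>0$.

### 4.2 Stationary Points

As in [6], suppose now that
$$K=\{x:c_i(x)\le0,\ i=1,\dots,p;\ \ h_j(x)=0,\ j=1,\dots,q\},$$
where the $c_i:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable and the $h_j$ are affine. Put $a(z):=(c(x),-\lambda)$ and $\ell(z):=(h(x),\sum_j\lambda_j-1)$, so that $Z=\{z:a(z)\le0,\ \ell(z)=0\}$. For $u\in Z$ and $z\in\mathbb R^{n+m}$, define
$$C_u(z):=\Big\{\sum_{i:\,a_i(u)=0}\mu_i\nabla a_i(z)+\sum_j\zeta_j\nabla\ell_j(z):\ \mu_i\ge0,\ \zeta_j\in\mathbb R\Big\},$$
$$\mathcal N(u):=\{v:v^T(w-u)\le0\ \text{ for all }w\in Z\}.$$
A point $u\in Z$ is a *KKT point* of (3) if $-\nabla\theta(u)\in C_u(u)$, and of (5) if $-\nabla\theta_N(u)\in C_u(u)$. These are the stationary points of [6, (20)–(29)].

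**Definition 4.2** [16] The *cone-continuity property* (CCP) holds at $u\in Z$ if $v\in C_u(u)$ whenever $u^k\to u$ in $\mathbb R^{n+m}$, $v^k\in C_u(u^k)$ and $v^k\to v$.

The next lemma is the convex case of the known fact that CCP is a constraint qualification [16]. We include the standard quadratic penalty proof for completeness.

**Lemma 4.2** *For every $u\in Z$, we have $C_u(u)\subset\mathcal N(u)$. Equality holds if CCP holds at $u$.*

*Proof.* Let $w\in Z$. Then $\nabla\ell_j(u)^T(w-u)=0$, and convexity gives $\nabla a_i(u)^T(w-u)\le a_i(w)\le0$ whenever $a_i(u)=0$. This proves the inclusion.

Conversely, let $v\in\mathcal N(u)$, so that $u$ is the unique point of $Z$ nearest to $u+v$. Put $P(z):=\sum_i\max\{a_i(z),0\}^2+\sum_j\ell_j(z)^2$, and let $u^k$ minimize the coercive function $\|z-u-v\|^2+kP(z)$ over $\mathbb R^{n+m}$. Comparison with $z=u$ gives
$$\|u^k-u-v\|^2+kP(u^k)\le\|v\|^2.$$
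Thus $\{u^k\}$ is bounded, and its accumulation points lie in $Z$ within distance $\|v\|$ of $u+v$. Hence $u^k\to u$. For large $k$, the constraints inactive at $u$ are also inactive at $u^k$, so the first-order condition at $u^k$ reads
$$u+v-u^k=\tfrac k2\nabla P(u^k)\in C_u(u^k).$$
The left side tends to $v$, and CCP gives $v\in C_u(u)$. □

**Theorem 4.3** *Let (A1) and (A2) hold, let $K$ be as above, and let $z^N$ be a KKT point of (5) for all large $N$. Then, w.p.1, every accumulation point $z^*$ of $\{z^N\}$ satisfies $-\nabla\theta(z^*)\in\mathcal N(z^*)$, and is a KKT point of (3) if CCP holds at $z^*$.*

*Proof.* Let
$$T_N:=\{z\in Z:-\nabla\theta_N(z)\in\mathcal N(z)\},\qquad U:=\{u\in Z:-\nabla\theta(u)\notin\mathcal N(u)\}.$$
By Lemma 4.2, $z^N\in T_N$. For $u\in U$, choose $w\in Z$ with $\nabla\theta(u)^T(u-w)>0$, and put
$$\varphi(z,\xi):=\nabla g(z,\xi)^T(z-w).$$
Then (T1) follows from the definition of $T_N$, and (T2) from the choice of $w$. By (4), (T3) holds with $\eta:=L\kappa(1+\kappa)(1+\|u-w\|)$. Lemma 4.1(i) shows that, w.p.1, no accumulation point of $\{z^N\}$ lies in $U$. This is the first assertion, and Lemma 4.2 gives the second. □

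**Remark 4.2** The same tests give a rate for stationary points. Suppose in addition that $\mathbb E[e^{t\kappa^2(\xi)}]<\infty$ for some $t>0$, and let $D$ be a compact subset of the set $U$ in the last proof. By Lemma 4.1(ii), the probability that $D$ contains a KKT point of (5) decays exponentially in $N$.

## 5 Conclusions

We have derived the three convergence theorems of [6] from Lemma 4.1, under hypotheses no stronger than the original ones. Optimal solutions are handled by the test $g(z,\xi)-g(w,\xi)$, and stationary points by the test $\nabla g(z,\xi)^T(z-w)$. The gap function enters only through its smoothness and the bounds (4), and CCP enters only to supply multipliers at the limit point. As in [6], the constants in the exponential rate are not explicit.
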